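\documentclass[11pt]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\Val}{\mathcal V}
\newcommand{\Res}{\mathcal R}
\newcommand{\tin}{t_{\mathrm{in}}}
\newcommand{\yin}{y_{\mathrm{in}}}
\newcommand{\tyin}{\tilde y_{\mathrm{in}}}
\newcommand{\Din}{\Delta_{\mathrm{in}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\,\mathrm dt}

\begin{document}

\title[A short stability proof for certified reduced-order RHC]{A short stability proof for certified reduced-order receding horizon control of linear parabolic PDEs}
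\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Azmi, Kartmann, and Volkwein that their certified reduced-order receding horizon control (RHC) is suboptimal and exponentially stabilizing for linear time-varying parabolic equations. The hypotheses are theirs: a quadratic cost with an additional convex, possibly non-smooth, control term, a uniform quadratic bound on the value functions, a sufficiently long horizon, and consistent reduced spaces. The error analysis is reduced to one identity for the cost and one energy estimate for the state. It needs no full-order adjoint, no Lagrangian, and no error bound for the optimal control. The resulting estimators never exceed the original ones in the situations met by the algorithm, so the original acceptance test is covered without change. We omit one side inequality of the original statement, which plays no role in stability and is false in general.
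\end{abstract}

\maketitle

\section{Introduction}

Receding horizon control (RHC) produces a feedback for an infinite-horizon problem by optimizing over a window of length $T$, applying the result for a shorter time $\delta$, and starting again from the state reached. For partial differential equations each window is expensive, and one would like to optimize a Galerkin reduced-order model (ROM) in place of the full-order model (FOM). The control then acts on a system other than the one for which it was computed, so its effect has to be certified.

Azmi, Kartmann, and Volkwein \cite{AKV} designed such a certificate for linear time-varying parabolic equations. Their algorithm refines the ROM until a computable lower bound for the performance of the reduced control reaches a prescribed level $\tilde\alpha$. Their main result \cite[Thm.~4.4]{AKV} assumes that the finite-horizon value functions admit a uniform quadratic bound, that $T$ is large enough for full-order RHC to have a performance index $\alpha>\tilde\alpha$, and that the refinement is consistent. It states that every step is eventually accepted, that the closed-loop cost is at most $1/\tilde\alpha$ times the infinite-horizon optimum, and that the full-order state decays exponentially.

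Most of the work in \cite{AKV} goes into showing that the certificate is reliable. There, the full and the reduced optimality systems are compared: errors in the state, the adjoint, and the optimal control are estimated in turn and inserted into a Lagrangian representation of the error in the value function. In this paper we do not compare optimality systems. We expand the full-order cost of an \emph{arbitrary} control around the reduced solution and integrate by parts against the \emph{reduced} adjoint. The only error left to estimate is that of the state.

\subsection{Related works}
The passage from a one-step decrease of the value function to a performance bound is the relaxed dynamic programming principle; see \cite{GR}. For continuous-time RHC without terminal conditions, the decrease was established in \cite{RA}, see also \cite{WRGA}, and for parabolic equations in \cite{AK,AKV}. Semidefinite stage costs with sampling times chosen online are treated in \cite{AR}. Our Section~\ref{sec:FOM} is a streamlined version of known arguments. Its two comparison inequalities are those of \cite{RA} and \cite[Lem.~2.3]{AK}. Averaging over the horizon occurs in \cite{GMTT} and \cite[Lem.~2.7]{AKV}, and the step from summability to exponential decay goes back to Datko \cite{Dat}. The method of \cite{RA} gives a better index for large $T$; we aim only for brevity.

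Testing the decrease with a posteriori bounds for the value function is an idea of Dietze and Grepl \cite{DG}. The bounds in \cite{AKV} rest on the Lagrangian technique of \cite{BR} and on a control estimate from \cite{KMUV24}.

Bounding an optimal value by expanding the cost around an approximate state is also an established idea. It underlies the functional majorants and minorants in \cite{LRW,Wol}. The closest argument to ours is that of Kartmann, Manucci, Unger, and Volkwein \cite[Thm.~2.5]{KMUV26}, for finite-dimensional switched systems with zero initial value. They insert the reduced control to get an upper bound, and combine convexity, the reduced optimality condition, and Young's inequality to get a lower bound. Theorem~\ref{thm:est} follows the same pattern. Their bounds contain a full-order state and a full-order adjoint, each of which must be computed or estimated separately. In Lemma~\ref{lem:id}, the full-order adjoint does not occur, and inexact initial values contribute a single term.

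\subsection{Contributions}
\begin{enumerate}
\item One identity (Lemma~\ref{lem:id}) and one energy inequality give all error bounds needed by the algorithm (Theorem~\ref{thm:est}). An elementary comparison (Lemma~\ref{lem:comp}) shows that the estimators of \cite{AKV} dominate ours if the initial value of the ROM is exact or lies in the reduced space. These are the two cases that occur. In the proof of the main theorem, this replaces Lemmas~3.2 and 3.3, Theorems~3.4, 3.6, and 3.8, and Corollaries~3.7 and 3.9 of \cite{AKV}, together with the estimate imported from \cite{KMUV24}.
\item If the value functions are bounded by $\gamma|\cdot|_H^2$, two averages give the full-order index $1-4\gamma^2/(\delta(T-\delta))$ without any PDE estimate (Proposition~\ref{prop:descent}). Exponential decay is proved once, for both the full and the reduced scheme (Proposition~\ref{prop:RDP}).
\item We obtain \cite[Thm.~2.9]{AKV} as Theorem~\ref{thm:FOM} and \cite[Thm.~4.4]{AKV} as Theorem~\ref{thm:main}, with explicit constants. The statement in \cite{AKV} also says that the accepted lower bound is smaller than $\alpha$. We do not prove this side inequality; Remark~\ref{rem:relation} gives a counterexample.
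\end{enumerate}

\subsection{Outline}
Section~\ref{sec:FOM} treats the full-order scheme, Section~\ref{sec:ROM} the error bounds, and Section~\ref{sec:main} the reduced scheme. Appendix~\ref{app} is not needed for the main theorem. It shows that the consistency hypothesis can always be met by spectral subspaces.

\subsection{Notation and preliminaries}
Let $V\hookrightarrow H\hookrightarrow V'$ be a Gelfand triple of real separable Hilbert spaces with compact and dense embeddings. We normalize $|\cdot|_H\le|\cdot|_V$, as is done tacitly in \cite{AKV} (see the proof of Lemma~2.7 there); this is a matter of scaling the norm of $V$. The duality pairing is $\langle\cdot,\cdot\rangle$, and $U=\R^m$. For a bounded interval $I$ we put $W(I)=L^2(I;V)\cap H^1(I;V')$, and we write $L^2(X)$ for $L^2(I;X)$ if $I$ is clear.

We use the following textbook facts. The space $W(I)$ embeds into $C(\bar I;H)$ and admits integration by parts in time. Under Assumption~\ref{ass:pde} below, $\partial_tz+Az=f$ has a unique solution in $W(I)$ for every $f\in L^2(V')$ and every initial value in $H$ \cite{LM}. A proper, lower semicontinuous, strongly convex functional $G$ on a Hilbert space has a unique minimizer. If $\Phi$ is convex and continuously differentiable, then $\bv$ minimizes $\Phi+G$ if and only if $-\nabla\Phi(\bv)\in\partial G(\bv)$ \cite[Ch.~II]{ET}. No result of \cite{AKV} is used.

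\section{The full-order model and its receding horizon control}\label{sec:FOM}

Given $\tin\ge0$, $\yin\in H$, and a control $\bu$, let $y=y(\,\cdot\,;\bu,\tin,\yin)$ solve the FOM
\begin{equation}\label{eq:FOM}
\partial_ty+A(t)y=B(t)\bu,\qquad y(\tin)=\yin .
\end{equation}
For $\tau\in(0,\infty]$, the cost and the value function are
\[
J_\tau(\bu;\tin,\yin)=\int_{\tin}^{\tin+\tau}\ell(y,\bu)\dt,\qquad
\Val_\tau(\tin,\yin)=\inf_{\bu\in L^2(\tin,\tin+\tau;U)}J_\tau(\bu;\tin,\yin).
\]
The next three assumptions are Assumptions 2.1, 2.2, and 2.4 of \cite{AKV}. Our number $\gamma$ is an upper bound for the bounded function $\gamma(\cdot)$ used there.

\begin{assumption}\label{ass:pde}
The operators satisfy $A\in L^\infty(0,\infty;\mathcal L(V,V'))$ and $B\in L^\infty(0,\infty;\mathcal L(U,V'))$, the latter with norm $\beta$. For some $\eta_V>0$ and $\eta_H\ge0$,
\[
\langle A(t)\varphi,\varphi\rangle\ge\eta_V|\varphi|_V^2-\eta_H|\varphi|_H^2\qquad(\varphi\in V,\ t\ge0).
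\]
\end{assumption}

\begin{assumption}\label{ass:cost}
The stage cost is $\ell(\varphi,\bv)=\frac12|\varphi|_H^2+\frac\lambda2|\bv|_U^2+g(\bv)$, where $\lambda>0$ and $g:U\to[0,\infty]$ is convex and lower semicontinuous with $g(0)=0$.
\end{assumption}

\begin{assumption}\label{ass:gamma}
There is $\gamma>0$ such that $\Val_\tau(\tin,\yin)\le\gamma|\yin|_H^2$ for all $\tau\in(0,\infty)$, $\tin\ge0$, and $\yin\in H$.
\end{assumption}

Assumptions~\ref{ass:pde} and \ref{ass:cost} are in force throughout. They ensure that each finite-horizon problem has a finite value and a unique optimal pair $(\bar\bu,\bar y)$. Our only PDE estimate comes from testing $\partial_tz+Az=f$ with $z$:
\begin{equation}\label{eq:energy}
\tfrac12\tfrac{\mathrm d}{\mathrm dt}|z|_H^2+\eta_V|z|_V^2\le\eta_H|z|_H^2+|f|_{V'}|z|_V .
\end{equation}

Fix $T>\delta>0$ and put $t_k=k\delta$. Full-order RHC starts from $y_0\in H$. At each $t_k$ it solves the problem with horizon $T$ from the current state and applies the optimal control until $t_{k+1}$.

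\subsection{Suboptimality and stability}
We say that $(T,\delta)$ has \emph{performance $\alpha$} if, for all $\tin\ge0$ and $\yin\in H$, the optimal pair for the horizon $T$ satisfies
\begin{equation}\label{eq:descent}
\alpha J_\delta(\bar\bu;\tin,\yin)\le\Val_T(\tin,\yin)-\Val_T(\tin+\delta,\bar y(\tin+\delta)).
\end{equation}

\begin{proposition}\label{prop:descent}
Under Assumptions~\ref{ass:pde}--\ref{ass:gamma}, the pair $(T,\delta)$ has performance $1-\dfrac{4\gamma^2}{\delta(T-\delta)}$.
\end{proposition}

\begin{proof}
Put $\bar\ell=\ell(\bar y,\bar\bu)$, and let $K_1$ and $K_2$ be its integrals over $I_1=(\tin,\tin+\delta)$ and $I_2=(\tin+\delta,\tin+T)$. For almost every $s$, the optimal cost from $(s,\bar y(s))$ over any finite horizon is at most $\gamma|\bar y(s)|_H^2\le2\gamma\bar\ell(s)$. Hence
\[
K_2\le2\gamma\bar\ell(s)\quad(s\in I_1),\qquad
\Val_T(\tin+\delta,\bar y(\tin+\delta))\le K_2+2\gamma\bar\ell(s)\quad(s\in I_2).
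\]
The first inequality holds because the restriction of $\bar\bu$ to $(s,\tin+T)$ is optimal there. For the second, follow $\bar\bu$ until time $s$ and continue optimally. Averaging over $I_1$ and $I_2$, respectively, we obtain
\[
\Val_T(\tin+\delta,\bar y(\tin+\delta))\le K_2+\frac{2\gamma}{T-\delta}K_2\le K_2+\frac{4\gamma^2}{\delta(T-\delta)}K_1 .
\]
Subtract this from $\Val_T(\tin,\yin)=K_1+K_2$.
\end{proof}

\begin{proposition}[Relaxed dynamic programming]\label{prop:RDP}
Let Assumptions~\ref{ass:pde} and \ref{ass:cost} hold. Let $\bu\in L^2_{\mathrm{loc}}([0,\infty);U)$, $y=y(\,\cdot\,;\bu,0,y_0)$, and $y_k=y(t_k)$. Suppose that, for some $\tilde\alpha>0$,
\begin{equation}\label{eq:RDP}
\tilde\alpha J_\delta(\bu;t_k,y_k)\le\Val_T(t_k,y_k)-\Val_T(t_{k+1},y_{k+1})\qquad(k\in\N_0).
\end{equation}
Then $\bu\in L^2(0,\infty;U)$ and
\begin{equation}\label{eq:subopt}
\Val_\infty(0,y_0)\le J_\infty(\bu;0,y_0)\le\tfrac1{\tilde\alpha}\Val_T(0,y_0)\le\tfrac1{\tilde\alpha}\Val_\infty(0,y_0).
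\end{equation}
If Assumption~\ref{ass:gamma} holds as well, then
\begin{equation}\label{eq:exp}
|y(t)|_H^2\le\frac{(1+M)^3}{M}\,e^{-\zeta t}|y_0|_H^2\qquad(t\ge0),
\end{equation}
where $c=\max\{4\eta_H,\beta^2/(\lambda\eta_V)\}$, $M=\gamma(c+2/\delta)/\tilde\alpha$, and $\zeta=\delta^{-1}\ln(1+1/M)$.
\end{proposition}

\begin{proof}
Write $\ell$ for $\ell(y,\bu)$. Summing \eqref{eq:RDP} from $k$ onwards gives
\begin{equation}\label{eq:tail}
\tilde\alpha\int_{t_k}^\infty\ell\le\Val_T(t_k,y_k).
\end{equation}
For $k=0$ this shows that $\bu$ is square integrable. It also proves \eqref{eq:subopt}, since $\ell\ge0$ implies $\Val_T\le\Val_\infty$.

By \eqref{eq:energy} and Young's inequality, $\frac{\mathrm d}{\mathrm dt}|y|_H^2\le2\eta_H|y|_H^2+\frac{\beta^2}{2\eta_V}|\bu|_U^2\le c\,\ell$. Thus
\begin{equation}\label{eq:growth}
|y(t)|_H^2\le|y(s)|_H^2+c\int_s^t\ell\qquad(s\le t).
\end{equation}
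Taking $t=t_{j+1}$ and averaging over $s\in(t_j,t_{j+1})$ yields $|y_{j+1}|_H^2\le(c+2/\delta)\int_{t_j}^{t_{j+1}}\ell$. By \eqref{eq:tail} and Assumption~\ref{ass:gamma}, the sums $\Sigma_k=\sum_{j\ge k}|y_j|_H^2$ are therefore finite, and
\[
\Sigma_{k+1}\le M|y_k|_H^2=M(\Sigma_k-\Sigma_{k+1}).
\]
Hence $\Sigma_0\le(1+M)|y_0|_H^2$ and $\Sigma_{k+1}\le e^{-\zeta\delta}\Sigma_k$. For $t\in[t_k,t_{k+1}]$, \eqref{eq:growth} and \eqref{eq:tail} now give
\[
|y(t)|_H^2\le(1+M)|y_k|_H^2\le(1+M)^2e^{-\zeta t_k}|y_0|_H^2 ,
\]
and $e^{-\zeta t_k}\le(1+1/M)e^{-\zeta t}$.
\end{proof}

\begin{theorem}[Full-order RHC]\label{thm:FOM}
Let Assumptions~\ref{ass:pde}--\ref{ass:gamma} hold, and let $\delta>0$, $\alpha\in(0,1)$, and
\begin{equation}\label{eq:horizon}
T\ge\delta+\frac{4\gamma^2}{(1-\alpha)\delta}.
\end{equation}
Then $(T,\delta)$ has performance $\alpha$. For every $y_0\in H$, full-order RHC satisfies \eqref{eq:subopt} and \eqref{eq:exp} with $\tilde\alpha=\alpha$.
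\end{theorem}

\begin{proof}
Proposition~\ref{prop:descent} gives \eqref{eq:descent}, which at the times $t_k$ is \eqref{eq:RDP}. Apply Proposition~\ref{prop:RDP}.
\end{proof}

\section{Reduced-order modeling on a finite horizon}\label{sec:ROM}

Fix a bounded interval $I=(\tin,\tin+\tau)$ and a finite-dimensional subspace $V_r\subset V$ with $H$-orthogonal projection $\Pi$. Denote the control cost by $G(\bu)=\int_I(\frac\lambda2|\bu|_U^2+g(\bu))\dt$. For $\tyin\in H$ and a control $\bv$ with $G(\bv)<\infty$, the reduced state and adjoint $y^r,p^r\in H^1(I;V_r)$ are defined by
\[
y^r(\tin)=\Pi\tyin,\qquad p^r(\tin+\tau)=0,
\]
and by the requirement that the residuals
\[
\Res_y=B\bv-Ay^r-\partial_ty^r,\qquad\Res_p=y^r-A'p^r+\partial_tp^r
\]
vanish on $V_r$ at almost every time. The reduced cost is $J^r_\tau(\bv;\tin,\tyin)=\frac12|y^r|_{L^2(H)}^2+G(\bv)$, and its minimum over $\bv$ is $\Val^r_\tau(\tin,\tyin)$. Put
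\[
D(\bu)=G(\bu)-G(\bv)+\int_I\langle B(\bu-\bv),p^r\rangle\dt .
\]
By integration by parts, $B'p^r$ is the gradient of $\bv\mapsto\frac12|y^r|_{L^2(H)}^2$. Thus $-B'p^r\in\partial G(\bv)$ at the minimizer. Since $G$ is $\lambda$-strongly convex,
\begin{equation}\label{eq:opt}
D(\bu)\ge\tfrac\lambda2|\bu-\bv|_{L^2(U)}^2\quad\text{for all $\bu$, if $\bv$ minimizes }J^r_\tau(\,\cdot\,;\tin,\tyin).
\end{equation}

\subsection{A posteriori error estimation}

\begin{lemma}[Cost identity]\label{lem:id}
Let $\yin\in H$, $G(\bu)<\infty$, and $e=y(\,\cdot\,;\bu,\tin,\yin)-y^r$. Then
\begin{equation}\label{eq:id}
\begin{aligned}
&J_\tau(\bu;\tin,\yin)-J^r_\tau(\bv;\tin,\tyin)\\
&\qquad=\langle\yin-\tyin,p^r(\tin)\rangle_H+\int_I\langle\Res_p,e\rangle\dt+\tfrac12|e|_{L^2(H)}^2+D(\bu).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
The left-hand side equals $\int_I\langle y^r,e\rangle_H\dt+\frac12|e|_{L^2(H)}^2+G(\bu)-G(\bv)$. Substituting $y^r=\Res_p+A'p^r-\partial_tp^r$ and integrating by parts,
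\[
\int_I\langle y^r,e\rangle_H\dt=\int_I\langle\Res_p,e\rangle\dt+\langle e(\tin),p^r(\tin)\rangle_H+\int_I\langle\partial_te+Ae,p^r\rangle\dt .
\]
The error satisfies
\begin{equation}\label{eq:error}
\partial_te+Ae=B(\bu-\bv)+\Res_y,\qquad e(\tin)=(\yin-\tyin)+(\tyin-\Pi\tyin).
\end{equation}
Since $p^r$ takes values in $V_r$, the terms with $\Res_y$ and $\tyin-\Pi\tyin$ vanish.
\end{proof}

Let $\omega(t)=\exp(\eta_H(\tin+\tau-t))$ and $\kappa=\omega(\tin)$, so that $1\le\omega\le\kappa$ on $I$. Multiplying \eqref{eq:energy} by $\omega^2$ and integrating gives
\begin{equation}\label{eq:weighted}
\tfrac12|z(\tin+\tau)|_H^2+\eta_V|\omega z|_{L^2(V)}^2\le\tfrac{\kappa^2}2|z(\tin)|_H^2+|\omega f|_{L^2(V')}|\omega z|_{L^2(V)}.
\end{equation}
Given a tolerance $\Din\ge0$ for the initial value, define the computable numbers
\[
d=|\tyin-\Pi\tyin|_H,\qquad a=\frac{\kappa(\Din+d)}{\sqrt{2\eta_V}},\qquad b=\frac{|\omega\Res_y|_{L^2(V')}}{\eta_V},\qquad\rho=|\omega^{-1}\Res_p|_{L^2(V')},
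\]
and let $E$ be the larger root of $E^2=a^2+bE$. Our estimators are
\begin{equation}\label{eq:eps}
\eps_y=\sqrt{2\eta_V(a^2+b^2)},\qquad
\eps_J=\Din|p^r(\tin)|_H+\rho E+\tfrac12E^2,\qquad
\eps_V=\eps_J+\frac{(\kappa\beta\rho)^2}{2\lambda\eta_V^2}.
\end{equation}

\begin{theorem}[State, cost, and value function estimates]\label{thm:est}
Let Assumptions~\ref{ass:pde} and \ref{ass:cost} hold, and let $|\yin-\tyin|_H\le\Din$. Then
\begin{gather*}
|y(\tin+\tau;\bv,\tin,\yin)-y^r(\tin+\tau)|_H\le\eps_y,\\
|J_\tau(\bv;\tin,\yin)-J^r_\tau(\bv;\tin,\tyin)|\le\eps_J .
\end{gather*}
If $\bv$ is the reduced optimal control, then also $|\Val_\tau(\tin,\yin)-\Val^r_\tau(\tin,\tyin)|\le\eps_V$.
\end{theorem}

\begin{proof}
Let $e_0$ be the error for $\bu=\bv$ and put $X=|\omega e_0|_{L^2(V)}$. By \eqref{eq:error} and \eqref{eq:weighted},
\[
\tfrac1{2\eta_V}|e_0(\tin+\tau)|_H^2+X^2\le a^2+bX .
\]
This gives $X\le E$ and, since $bX-X^2\le b^2$, the first estimate. The second follows from \eqref{eq:id}, because $D(\bv)=0$, $|e_0|_{L^2(H)}\le X$, and $|\int_I\langle\Res_p,e_0\rangle\dt|\le\rho X$.

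Now let $\bv$ be optimal, and omit the initial data from the notation. Then $\Val_\tau\le J_\tau(\bv)\le\Val^r_\tau+\eps_J$. For the lower bound, take any $\bu$ with $G(\bu)<\infty$ and put $w=|\bu-\bv|_{L^2(U)}$. The function $e-e_0$ has initial value zero and right-hand side $B(\bu-\bv)$, so \eqref{eq:weighted} yields $|\omega(e-e_0)|_{L^2(V)}\le\kappa\beta w/\eta_V$. By \eqref{eq:id} and \eqref{eq:opt},
\[
J_\tau(\bu)-\Val^r_\tau\ge-\Din|p^r(\tin)|_H-\rho E-\frac{\kappa\beta\rho}{\eta_V}\,w+\frac\lambda2w^2\ge-\eps_V .\qedhere
\]
\end{proof}

\subsection{Comparison with the original estimators}
A reader content with \eqref{eq:eps} can go directly to Section~\ref{sec:main}. To cover the algorithm of \cite{AKV} with its own constants, we transcribe the estimators defined in \cite[Sect.~3.1]{AKV}. Put
\[
\nu=\min\{1,\eta_V\},\qquad\mu=\kappa\sqrt{2/(\nu\eta_V)},\qquad\sigma=\big(|\Res_y|_{L^2(V')}^2+d^2\big)^{1/2},
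\]
and introduce the non-negative quantities
\begin{align*}
S(\xi,\xi')^2&=\tfrac2{\nu\eta_V}\big(|\omega B|_{L^\infty(I)}^2\xi^2+|\omega\Res_y|_{L^2(V')}^2\big)+\tfrac{\kappa^2}\nu(\xi'+d)^2,\\
P(\xi)&=\mu\sqrt{\xi^2+\rho^2},\\
Q(\xi,\xi')&=\Din|p^r(\tin)|_H+\tfrac12|\Res_p|_{L^2(V')}\,\xi+\big(\tfrac12\sigma+\tfrac14\Din\big)P(\xi'),\\
\bar\Delta_\bu^2&=\tfrac{\beta^2}{\lambda^2}P(0)^2+\tfrac1\lambda S(0,0)^2+\tfrac{\kappa^2}{2\lambda\eta_V}\Din^2,\\
\bar\Delta_H^2&=\tfrac{\beta^2}{2\lambda}P(0)^2+2S(0,0)^2+\tfrac{\kappa^2}{\eta_V}\Din^2 .
\end{align*}
The state, cost, and value function estimators of \cite{AKV} are
\begin{equation}\label{eq:AKV}
\Delta_y=S(0,\Din),\quad\ \Delta_J=Q(\Delta_y,\Delta_y),\quad\
\Delta_V=Q\big(S(\bar\Delta_\bu,\Din),\bar\Delta_H\big)+\tfrac\beta2P(\bar\Delta_H)\bar\Delta_\bu .
\end{equation}
We use these only as formulas and do not assume that they bound any error.

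\begin{lemma}\label{lem:comp}
If $\Din=0$ or $\tyin\in V_r$, then $\Delta_y\ge\eps_y$, $\Delta_J\ge\eps_J$, and $\Delta_V\ge\eps_V$.
\end{lemma}

\begin{proof}
Write $a=a_1+a_2$ with $a_1=\kappa\Din/\sqrt{2\eta_V}$ and $a_2=\kappa d/\sqrt{2\eta_V}$. By hypothesis, $a_1a_2=0$. Put $N=\sqrt{a^2+b^2}$ and $F=\mu(\sigma+\Din/2)$. From $\nu\le1$, $\nu\le\eta_V$, and $\omega\le\kappa$ we read off
\begin{gather*}
\Delta_y^2=\tfrac{2\eta_V}\nu N^2\ge\max\{\eps_y^2,2N^2\},\qquad
\bar\Delta_H^2\ge4(a_2^2+b^2)+2a_1^2\ge2N^2,\\
F\ge a_1+\sqrt{4a_2^2+2b^2}.
\end{gather*}
In particular, $\Delta_y\ge\eps_y$, and all arguments of $Q$ in \eqref{eq:AKV} are at least $\sqrt2N$.

Since $bE\le b^2+E^2/4$, we have $E^2\le\frac43N^2$. The Cauchy--Schwarz inequality then gives
\[
E^2=a_1a+(a_2a+bE)\le a_1N+\sqrt{4a_2^2+2b^2}\,\sqrt{a^2/4+E^2/2}\le FN .
\]
Let $\xi,\xi'\ge\sqrt2N$. Using $|\Res_p|_{L^2(V')}\ge\rho$, then $\sqrt{2N^2+\rho^2}\ge N+\rho/\sqrt2$, and finally the inequality of arithmetic and geometric means, we get
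\[
Q(\xi,\xi')-\Din|p^r(\tin)|_H\ge\tfrac\rho2\big(\sqrt2N+F/\sqrt2\big)+\tfrac12FN\ge\rho\sqrt{FN}+\tfrac12FN\ge\rho E+\tfrac12E^2 .
\]
Thus $Q(\xi,\xi')\ge\eps_J$. The remaining term of $\Delta_V$ is at least $\beta^2P(0)^2/(2\lambda)=(\mu\beta\rho)^2/(2\lambda)$, and $\mu\ge\kappa/\eta_V$.
\end{proof}

\section{Suboptimality and stability of the reduced RHC algorithm}\label{sec:main}

In this section, $(\Delta_y,\Delta_J,\Delta_V)$ denotes either the triple \eqref{eq:AKV} or the triple \eqref{eq:eps}. With the first choice, the test below is the one in \cite[Alg.~2]{AKV}.

Let $y_k$ be the full-order closed-loop state at time $t_k$, and let $V_r$ be given. Let $\bar\bu^r_k$ minimize $J^r_T(\,\cdot\,;t_k,y_k)$, and let $y^r_{k+1}\in V_r$ be the corresponding reduced state at time $t_{k+1}$. The estimators are evaluated on three intervals:
\begin{enumerate}
\item[(a)] $\Delta_{y,k}$ and $\Delta_{J,k}$ on $(t_k,t_{k+1})$, with $\bv=\bar\bu^r_k$, $\tyin=y_k$, and $\Din=0$;
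\item[(b)] $\Delta_{V,k}$ on $(t_k,t_k+T)$, with the same data;
\item[(c)] $\Delta_{V,k}^+$ on $(t_{k+1},t_{k+1}+T)$, with $\tyin=y^r_{k+1}$, $\Din=\Delta_{y,k}$, and $\bv$ the reduced optimal control for this initial value.
\end{enumerate}
The certificate is
\begin{equation}\label{eq:cert}
\underline\alpha^r_k=\frac{\big(\Val^r_T(t_k,y_k)-\Delta_{V,k}\big)-\big(\Val^r_T(t_{k+1},y^r_{k+1})+\Delta^+_{V,k}\big)}{J^r_\delta(\bar\bu^r_k;t_k,y_k)+\Delta_{J,k}} .
\end{equation}
Its full-order counterpart, formed with the optimal pair $(\bar\bu_k,\bar y_k)$ for $\Val_T(t_k,y_k)$, is
\[
\alpha_k=\frac{\Val_T(t_k,y_k)-\Val_T(t_{k+1},\bar y_k(t_{k+1}))}{J_\delta(\bar\bu_k;t_k,y_k)} .
\]
If $y_k\ne0$, every control has positive cost $J_\delta$, since states are continuous in $H$. By Theorem~\ref{thm:est} and Lemma~\ref{lem:comp}, both denominators are then positive. If $y_k=0$, all terms in both quotients vanish, and we set $\underline\alpha^r_k=\alpha_k=1$.

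\begin{algorithm}[ht]
\caption{Reduced-order RHC, after \cite{AKV}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $T>\delta>0$, a level $\tilde\alpha>0$, $y_0\in H$, an initial space $V_r$.
\FOR{$k=0,1,2,\dots$}
\STATE Compute $\bar\bu^r_k$ and $\underline\alpha^r_k$. While $\underline\alpha^r_k<\tilde\alpha$, refine $V_r$ and recompute both.
\STATE Put $\bu^r_{rh}=\bar\bu^r_k$ on $[t_k,t_{k+1})$ and $y_{k+1}=y(t_{k+1};\bar\bu^r_k,t_k,y_k)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The following hypothesis is implied by \cite[Assumption~4.3]{AKV}, which requires $\underline\alpha^r_k\uparrow\alpha_k$.

\begin{assumption}\label{ass:cons}
At each step $k$, the refinement runs through a sequence of finite-dimensional spaces $V_r$ for which $\limsup_{r\to\infty}\underline\alpha^r_k\ge\alpha_k$.
\end{assumption}

\begin{theorem}[Reduced-order RHC]\label{thm:main}
Let Assumptions~\ref{ass:pde}, \ref{ass:cost}, and \ref{ass:cons} hold. Let $(T,\delta)$ have performance $\alpha\in(0,1)$, as is the case under Assumption~\ref{ass:gamma} and \eqref{eq:horizon}. Let $\tilde\alpha\in(0,\alpha)$ and $y_0\in H$.

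Then each step $k$ of Algorithm~\ref{alg} reaches, after finitely many refinements, a finite-dimensional space $V_{r_k}$ with $\underline\alpha^{r_k}_k\ge\tilde\alpha$. For any such spaces, the control $\bu=\bu^r_{rh}$ satisfies the suboptimality estimate \eqref{eq:subopt}. Under Assumption~\ref{ass:gamma}, the full-order closed-loop state also satisfies the exponential estimate \eqref{eq:exp}.
\end{theorem}

\begin{proof}
By \eqref{eq:descent}, $\alpha_k\ge\alpha>\tilde\alpha$. Assumption~\ref{ass:cons} therefore ends the refinement after finitely many trials.

Consider an accepted step. Lemma~\ref{lem:comp} applies in (a) and (b) because $\Din=0$, and in (c) because $y^r_{k+1}\in V_r$. For either choice of estimators, Theorem~\ref{thm:est} thus gives in (a)
\[
J_\delta(\bar\bu^r_k;t_k,y_k)\le J^r_\delta(\bar\bu^r_k;t_k,y_k)+\Delta_{J,k},\qquad|y_{k+1}-y^r_{k+1}|_H\le\Delta_{y,k}.
\]
The second inequality allows us to take $\yin=y_{k+1}$ in (c). Hence (b) and (c) give
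\[
\Val_T(t_k,y_k)\ge\Val^r_T(t_k,y_k)-\Delta_{V,k},\qquad
\Val_T(t_{k+1},y_{k+1})\le\Val^r_T(t_{k+1},y^r_{k+1})+\Delta^+_{V,k}.
\]
So $\underline\alpha^r_k\ge\tilde\alpha$ implies \eqref{eq:RDP}; if $y_k=0$, both sides of \eqref{eq:RDP} are zero. Proposition~\ref{prop:RDP} completes the proof.
\end{proof}

\begin{remark}[Relation to the original statement]\label{rem:relation}
The parameters $\alpha$ and $T$ in \cite[Thm.~4.4]{AKV} are chosen so that \eqref{eq:descent}, which is inequality (12) there, holds. Theorem~\ref{thm:main} covers every such choice, and the constants in \eqref{eq:exp} do not depend on $T$.

The accepted certificate is described in \cite{AKV} by the chain $\tilde\alpha\le\underline\alpha^{r_k}_k<\alpha$. The upper inequality is neither proved nor used there, and it can fail for every reduced space. Take $V=H=U=\R$, $A=B=1$, $g=0$, and $y_0=1$. Assumption~\ref{ass:gamma} holds with $\gamma=1/4$, as the zero control shows. There are only two reduced spaces. For $V_r=\{0\}$, both reduced values in \eqref{eq:cert} are zero, so $\underline\alpha^r_0\le0$. For $V_r=\R$, all estimators vanish, so the refinement is consistent and $\underline\alpha^r_0=\alpha_0\ge\alpha$. Neither value lies in $[\tilde\alpha,\alpha)$.
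\end{remark}

\section{Conclusion}
To certify a step of reduced-order RHC, one needs upper bounds for the costs of two known controls and a lower bound valid for all controls. For the linear parabolic problems with convex costs considered here, the identity \eqref{eq:id} supplies all three from the energy estimate for the state. The bounds for the adjoint and the optimal control in \cite{AKV} are of independent interest, but the stability theorem does not depend on them.

\appendix
\section{Consistency of spectral subspaces}\label{app}

Consistency is a hypothesis of both \cite[Thm.~4.4]{AKV} and Theorem~\ref{thm:main}. We show that it can always be satisfied. We make no claim about other refinement strategies, such as those in \cite[Sect.~4.1]{AKV}.

Since $V\hookrightarrow H$ is compact, the spectral theorem provides an orthonormal basis $(\varphi_n)$ of $H$ that is also an orthogonal basis of $V$. Let $V_r=\operatorname{span}\{\varphi_n:n\le r\}$.

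\begin{proposition}
Let Assumptions~\ref{ass:pde} and \ref{ass:cost} hold. For these spaces, for either choice of estimators, and for every $k\in\N_0$ and $y_k\in H$, we have $\underline\alpha^r_k\to\alpha_k$ as $r\to\infty$.
\end{proposition}

\begin{proof}
We may assume $y_k\ne0$. The map $\Pi_rf=\sum_{n\le r}\langle f,\varphi_n\rangle\varphi_n$ is an orthogonal projection in each of $V$, $H$, and $V'$. It tends strongly to the identity in these spaces, and hence in $L^2(V)$ and $L^2(V')$.

\emph{States.} Let $\partial_tz+Az=f$ with $z(\tin)=x$. Let $z^r$ be the Galerkin solution with right-hand side $f_r$ and initial value $\Pi_rx_r$, where $f_r\to f$ in $L^2(V')$ and $x_r\to x$ in $H$. Tested on $V_r$, the function $\theta=\Pi_rz-z^r$ satisfies
\[
\partial_t\theta+A\theta=f-f_r+A(\Pi_rz-z),\qquad\theta(\tin)=\Pi_r(x-x_r).
\]
As $\theta$ takes values in $V_r$, estimate \eqref{eq:weighted} applies to it on every subinterval starting at $\tin$. Thus $z^r\to z$ in $L^2(V)$, and in $H$ at every time. By time reversal, the same holds for adjoint equations.

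\emph{Optimal controls.} Let $\bar\bu^r$ minimize $J^r=J^r_T(\,\cdot\,;\tin,x_r)$. Let $(\bar\bu,\bar y)$ be optimal for $\Val_T(\tin,x)$, and let $\bar p$ solve $-\partial_t\bar p+A'\bar p=\bar y$ with $\bar p(\tin+T)=0$, so that $-B'\bar p\in\partial G(\bar\bu)$. Let $\hat p^r$ be the reduced adjoint for the fixed control $\bar\bu$ and the initial value $x_r$. By the first step, $h_r=B'(\hat p^r-\bar p)\to0$ in $L^2(U)$ and $J^r(\bar\bu)\to\Val_T(\tin,x)$. Since $h_r$ is a subgradient of the $\lambda$-strongly convex functional $J^r$ at $\bar\bu$,
\[
\lambda|\bar\bu-\bar\bu^r|_{L^2(U)}\le|h_r|_{L^2(U)},\qquad
0\le J^r(\bar\bu)-J^r(\bar\bu^r)\le\lambda^{-1}|h_r|_{L^2(U)}^2 .
\]
Hence $\bar\bu^r\to\bar\bu$ and $\Val^r_T(\tin,x_r)\to\Val_T(\tin,x)$. By the first step, the corresponding reduced states converge to $\bar y$, and the reduced adjoints for the horizons $T$ and $\delta$ converge as well.

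By lower semicontinuity, the lower limit of the reduced optimal cost on each of $(\tin,\tin+\delta)$ and $(\tin+\delta,\tin+T)$ is at least the cost of $(\bar\bu,\bar y)$ there. Since the sum of the two converges to $\Val_T(\tin,x)$, each converges. In particular, $J^r_\delta(\bar\bu^r;\tin,x_r)\to J_\delta(\bar\bu;\tin,x)$.

\emph{Estimators.} On either horizon, the residuals for $\bv=\bar\bu^r$ are
\[
\Res_y=(\mathrm{Id}-\Pi_r)(B\bar\bu^r-Ay^r),\qquad\Res_p=-(\mathrm{Id}-\Pi_r)A'p^r .
\]
Here $\mathrm{Id}-\Pi_r$ acts on convergent sequences in $L^2(V')$, so both residuals tend to zero. Moreover, $d=|x_r-\Pi_rx_r|_H\to0$, and $|p^r(\tin)|_H$ stays bounded. All estimators in \eqref{eq:eps} and \eqref{eq:AKV} therefore tend to zero, provided that $\Din\to0$.

Apply this first at $t_k$ with $x_r=y_k$ and $\Din=0$. Then apply it at $t_{k+1}$ with $x_r=y^r_{k+1}\to\bar y_k(t_{k+1})$ and $\Din=\Delta_{y,k}\to0$. The numerator and denominator in \eqref{eq:cert} converge to those of $\alpha_k$.
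\end{proof}

\end{document}
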